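# A Necessary and Sufficient Condition for Time-Invariant, Globally Exponentially Stable Adaptive Control of Compact Families of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compact families of minimal, strictly proper, continuous-time multivariable linear plants can be globally asymptotically stabilized by one continuous, time-invariant, dynamic output feedback. The answer is a topological condition on the *steady states* of the plants. Whenever it holds, a globally Lipschitz controller achieves *global exponential stability* and finite disturbance gain, from every initial state of plant and controller. No excitation, identifiability or minimum-phase assumption is made. The same condition, imposed at all nonnegative real growth rates, characterizes exponential stabilization by piecewise-linear controllers. For single-input plants both conditions reduce to sign tests on pairs of plants. With several inputs, stable homotopy enters: $r$ copies of a four-dimensional integrator whose common gain is an unknown unit quaternion can be stabilized if and only if $24$ divides $r$. These are existence results, and the constants are not explicit.

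## I. Introduction

An adaptive controller should stabilize an uncertain plant exponentially, because exponential stability is what protects the loop against noise, parameter changes and neglected dynamics. Classical designs obtain it from persistent excitation, which a regulation task does not provide.

Wang, Ortega, Bobtsov, Romero and Yi [1] showed that a parameter *estimator* needs much less. It converges exponentially as soon as the linear regression equation (LRE) is identifiable. They used this to remove the sign of the high-frequency gain from the prior knowledge of model reference adaptive control (MRAC), and they listed the prior knowledge needed in the multivariable case as a topic for future research.

Two restrictions remain in that controller. Its internal state must be initialized at prescribed values, and identifiability is *assumed* along the closed-loop trajectory. The assumption can fail. With zero initial gains and filter states, the input vanishes and the gains never move. This leads to two key problems (KP).

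**KP1** Which families of plants can be stabilized by one time-invariant controller, from all initial states and with no assumption on the trajectories?

**KP2** For which families can this be done exponentially and robustly?

Answers are known when one of the requirements is dropped.

- Nussbaum [2] and Mårtensson [3] obtain convergence, but not asymptotic stability of an equilibrium. See [4] for a survey.
- Switching controllers stabilize compact families exponentially [5], and periodic controllers stabilize finite families [6].
- Ho-Mock-Qai and Dayawansa [7] obtain simultaneous non-asymptotic stability by continuous state feedback, and use time variation for asymptotic stability.

For smooth time-invariant controllers, linearization reduces KP2 to simultaneous stabilization by a linear time-invariant (LTI) controller. That problem is solved for two plants [8], but for three plants it is not rationally decidable [9].

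We solve KP1 and KP2 for compact families of minimal, strictly proper plants. The contributions are as follows.

**C1** One condition is necessary for global asymptotic stability (GAS) with a continuous controller. It is also sufficient for robust global exponential stability with a globally Lipschitz controller.

**C2** A stronger condition is necessary for local exponential stability with a Lipschitz, directionally differentiable controller. It is also sufficient for robust global exponential stability with a piecewise-linear controller.

**C3** Identifiability is *produced by the feedback*. A suitable feedback term distinguishes the plant from all others on every trajectory except an equilibrium or, in C2, a real exponential.

**C4** We evaluate both conditions for single-input plants. We evaluate the first for finite multivariable families and for integrators with an unknown gain matrix.

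Several ingredients are borrowed. Necessity rests on a version, with parameters, of the index theorem for stable equilibria [10]. Stable homotopy was brought into stabilization by Coron [11], and obstructions for families of stable vector fields are studied in [12]. That nonlinear feedback can restore identifiability is classical [13]. Our controller also uses Kreisselmeier's regressor extension [14], the mixing of candidate controllers [15], and a Weierstrass-type function.

Section II defines the condition and Section III states the main results. Necessity is proved in Section IV and sufficiency in Sections V and VI. Section VII gives applications and Section VIII concludes. Two lemmata are proved in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean norm, $p=d/dt$, and $M^+$ is the pseudoinverse of $M$. A map $F$ is *homogeneous* if $F(\mu\xi)=\mu F(\xi)$ for all $\mu>0$. The interval $[0,\infty]$ is regarded as a compact space.

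## II. Problem Formulation and a Topological Condition

We consider plants
$$
\dot x=Ax+Bu+d_1,\qquad y=Cx+d_2,\qquad u\in\mathbb R^m,\ y\in\mathbb R^\ell. \tag{1}
$$
The disturbance $d=(d_1,d_2)$ is zero unless stated otherwise. The following assumption is made throughout.

**A.1** The admissible triples $(A,B,C)$ are minimal and have order between $1$ and $n$. Those of each order form a compact set.

It is convenient to use a realization that depends only on the transfer matrix $P$. With $O=\mathrm{col}(C,CA,\dots,CA^{n-1})$, put
$$
A_P=OAO^+-(I-OO^+),\qquad B_P=OB,\qquad C_P=CO^+ .
$$
These matrices are continuous in the triple and invariant under similarity. They describe the original plant together with a decoupled block with dynamics $-I$.

From now on $x\in\mathbb R^\nu$, $\nu=\ell n$, is the state of this realization. The admissible plants form a compact metric space $\mathcal P$, on which the order is locally constant. We write $P=N_P/D_P$, where $D_P$ is the characteristic polynomial of a minimal realization.

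A *controller* is a finite-dimensional system
$$
\dot z=g(z,y),\qquad u=f(z,y), \tag{2}
$$
on a Euclidean space, with $f$ and $g$ continuous and zero at the origin. The closed loop is written $\dot\xi=F_P(\xi)$, with $\xi=(x,z)$.

**Definition 1.** The controller *robustly exponentially stabilizes* $\mathcal P$ if there are $c,\alpha>0$ such that
$$
|\xi(t)|\le ce^{-\alpha t}|\xi(0)|+c\int_0^te^{-\alpha(t-\sigma)}|d(\sigma)|\,d\sigma \tag{3}
$$
for all $P\in\mathcal P$, all $\xi(0)$ and all locally integrable $d$.

For $s\in[0,\infty]$ define
$$
M_{P,s}(x,u)=\frac{sx-A_Px-B_Pu}{1+s},\qquad M_{P,\infty}(x,u)=x .
$$
By the Hautus tests, $M_{P,s}$ is onto and $(x,u)\mapsto(u,C_Px)$ is injective on its kernel. Hence
$$
\mathcal G_P(s)=\{(u,C_Px):M_{P,s}(x,u)=0\}
$$
is an $m$-dimensional subspace that depends continuously on $(P,s)$.

For finite $s$ it consists of the pairs for which $e^{st}(u,y)$ is a trajectory of the plant. In particular, $\mathcal G_P(0)$ is the space of steady states. At the other end, $\mathcal G_P(\infty)=\mathbb R^m\times\{0\}$.

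**Definition 2.** Let $\Sigma=\{0\}$ or $\Sigma=[0,\infty]$. The family satisfies *condition* $\mathbf C(\Sigma)$ if, for some $N\ge0$, there is a continuous map $\kappa:\mathcal E_N\to\mathbb R^{m+N}\setminus\{0\}$ on
$$
\mathcal E_N=\{(P,s,w):\ P\in\mathcal P,\ s\in[0,\infty],\ w=(u,y,z)\in\mathcal G_P(s)\times\mathbb R^N,\ |w|=1\}
$$
such that

1. $\kappa(P,\infty,w)=(u,z)$;
2. $\kappa(P,s,w)=\kappa(Q,s,w)$ whenever $s\in\Sigma$ and both sides are defined.

We extend $\kappa$ homogeneously in $w$. The integer $N$ can be increased by appending an identity map.

## III. Main Results

**Proposition 1.** Under A.1 the following are equivalent.

(i) Some controller (2) makes the origin GAS for every $P\in\mathcal P$.

(ii) Condition $\mathbf C(\{0\})$ holds.

(iii) Some globally Lipschitz controller, smooth away from the origin, robustly exponentially stabilizes $\mathcal P$.

**Proposition 2.** Under A.1 the following are equivalent.

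(i) Some locally Lipschitz controller, having one-sided directional derivatives at the origin, makes the origin locally exponentially stable for every $P\in\mathcal P$.

(ii) Condition $\mathbf C([0,\infty])$ holds.

(iii) Some continuous, homogeneous, piecewise-linear controller robustly exponentially stabilizes $\mathcal P$.

In both statements (iii) clearly implies (i). Before proving the other implications we evaluate the condition.

Orient $\mathcal G_P(s)$ by continuation from $\mathbb R^m$ at $s=\infty$. Call $P$ and $Q$ *opposed at $s$* if $\mathcal G_P(s)=\mathcal G_Q(s)$ with opposite orientations. This has two concrete forms.

- For scalar plants it means that $(D_P(s),N_P(s))$ is a negative multiple of $(D_Q(s),N_Q(s))$.
- In general, if $s$ is a pole of neither plant, it means that $P(s)=Q(s)$ and $D_P(s)D_Q(s)<0$. Indeed, the determinant of $(x,u)\mapsto(M_{P,s}(x,u),u)$ has the sign of $D_P(s)$.

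**Proposition 3.** Condition $\mathbf C(\Sigma)$ implies that no two plants are opposed at a point of $\Sigma$. The converse holds if $m=1$. It also holds if $\mathcal P$ is finite and $\Sigma=\{0\}$.

*Proof.* Take $N\ge1$. On the oriented unit sphere of $\mathcal G_P(s)\times\mathbb R^N$, the map $\kappa(P,s,\cdot)$ has degree one at $s=\infty$, and hence for every $s$. An opposed pair would give the same map the degrees $1$ and $-1$.

Conversely, if $m=1$, take $N=0$. Let $\kappa$ be $1$ on the positive unit vector of $\mathcal G_P(s)$ and $-1$ on the negative one. Property 2 is exactly the absence of opposed pairs.

If $\mathcal P$ is finite, take $N=1$. Each of the distinct spaces $\mathcal G_P(0)\times\mathbb R$ has a well-defined orientation, and its unit sphere contains a small disc that misses the other spheres. Map the complement of these discs to one point of $S^m$, and map each disc onto $S^m$ with degree one. This defines $\kappa$ at $s=0$. Hopf's degree theorem extends it to $[0,\infty]$, for each plant separately. ∎

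**Remark 1.** Finitely many multivariable plants without poles at zero can therefore be simultaneously exponentially stabilized, with one exception. The exception occurs when two of them have the same DC gain and their numbers of positive real poles have different parity.

**Remark 2.** Two scalar plants have a common LTI stabilizer if and only if they are opposed at no $s\ge0$. This is the parity interlacing test [8]. Thus a compact scalar family has a piecewise-linear exponential stabilizer if and only if *each pair* of its members has an LTI stabilizer.

**Remark 3.** The plants $\dot y=y\pm u$ are opposed only at $s=1$. They admit a globally Lipschitz exponential stabilizer, but no directionally differentiable one. The plants $\dot y=\pm u$ are opposed at $0$ and admit no continuous asymptotic stabilizer.

## IV. Necessity of the Condition

### A. Proof of (i)⇒(ii) in Proposition 1

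Consider families of maps $H_P:\mathbb R^k\to\mathbb R^k$ that are jointly continuous and vanish exactly at the origin. Write $\simeq$ for homotopy through such families. The deformation $|\xi|^\lambda H_P(\xi/|\xi|^\lambda)$, $0\le\lambda\le1$, shows that the class of a family is determined on the unit sphere.

*Step 1: $-F_P\simeq\mathrm{id}$.* By Kurzweil's theorem [16], a continuous GAS vector field has a smooth, proper, strict Lyapunov function. On any fixed compact annulus, this function also decreases along all nearby fields.

Cover $\mathcal P$ by finitely many of the resulting neighborhoods, and approximate $f,g$ on a large ball by smooth functions. We obtain fields $\tilde F_P$ and a time $T$ with two properties:

- On the unit sphere, $|\tilde F_P-F_P|<|F_P|$.
- For $|\xi|=1$, the flow $\Phi_P^t(\xi)$ of $\tilde F_P$ exists for all $t\ge0$, and $|\Phi^t_P(\xi)|<1/2$ for $t\ge T$.

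No point of the unit sphere is then periodic or stationary. Hence $(\xi-\Phi^t_P(\xi))/t$ does not vanish there for $0<t\le T$. It tends to $-\tilde F_P(\xi)$ as $t\to0$, and at $t=T$ it has positive inner product with $\xi$. This proves the claim.

*Step 2: freeing the input.* Define
$$
H_P(x,u,z)=\big(-A_Px-B_Pu,\ \ u-f(z,C_Px),\ \ -g(z,C_Px)\big).
$$
Deform $u$ linearly into $f(z,C_Px)$ in the first entry. Then deform the second entry linearly into $u$. Neither deformation creates a zero. The result is $-F_P$ on $(x,z)$ and the identity on $u$, so $H_P\simeq\mathrm{id}$.

*Step 3: construction of $\kappa$.* For $(u,y)\in\mathcal G_P(s)$, let $x$ be the unique state with $M_{P,s}(x,u)=0$ and $y=C_Px$. For $e\in\mathbb R^\nu$ put
$$
I_{P,s}(u,y,e,z)=\big((x,u)+M_{P,s}^+e,\ z\big).
$$
This is a continuous family of linear isomorphisms, and $I_{P,\infty}(u,0,e,z)=(e,u,z)$.

The first entry of $H_P\circ I_{P,0}$ is $e$. We may therefore scale the term $M_{P,0}^+e$ to zero in the other two entries without creating a zero. This gives
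$$
\kappa_0(u,y,e,z)=\big(e,\ u-f(z,y),\ -g(z,y)\big),
$$
a formula that does not involve $P$.

Consequently $\kappa_0\circ I_{P,0}^{-1}\simeq\mathrm{id}$. Parameterize such a homotopy as $H_{P,s}$, $s\in[0,\infty]$. After moving the $u$-entry to the front, $H_{P,s}\circ I_{P,s}$ satisfies Definition 2 with auxiliary variable $(e,z)$. ∎

**Remark 4.** Steps 2 and 3 use only $-F_P\simeq\mathrm{id}$. To verify $\mathbf C(\{0\})$ it suffices to find any controller with this property, stabilizing or not.

### B. Proof of (i)⇒(ii) in Proposition 2

Let $f',g'$ be the directional derivatives at the origin. They are Lipschitz and homogeneous, and $f(\mu\,\cdot)/\mu\to f'$ and $g(\mu\,\cdot)/\mu\to g'$ locally uniformly as $\mu\downarrow0$. Rescaled solutions therefore converge, so the controller $(f',g')$ exponentially stabilizes each plant.

The map
$$
\Big(u-f'(z,y),\ \frac{sz-g'(z,y)}{1+s}\Big)
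$$
does not involve $P$. A zero on $\mathcal E_N$ with $s<\infty$ would give a nonzero closed-loop solution $e^{st}(x,z)$, which is impossible. At $s=\infty$ the map equals $(u-f'(z,0),z)$. Composing it with the homeomorphism $(a,b)\mapsto(a+f'(b,0),b)$ gives $\kappa$. ∎

## V. Feedback Produces Identifiability

In this section and the next we assume $\mathbf C(\Sigma)$ and treat both choices of $\Sigma$ together.

### A. The regression equation

Let $u$ and $z\in\mathbb R^N$ be controller states, with $N$ as in Definition 2. Introduce a new input $v$ and a chain of filters:
$$
(\dot u,\dot z)=v,\qquad \phi_0=w=(u,y,z),\qquad \dot\phi_j=-\phi_j+\phi_{j-1},\quad j=1,\dots,n. \tag{4}
$$
Put $X=(\phi_0,\dots,\phi_n)$, $\phi_j=(u_j,y_j,z_j)$ and $\pi X=(u,z)$.

On a solution of (1), (4) that is bounded on $(-\infty,0]$, we have $\phi_j=(p+1)^{-j}w$, with the convolution taken over the whole past. Such a solution satisfies
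$$
R_PX=0,\qquad x=T_PX, \tag{5}
$$
for matrices $R_P,T_P$ that are continuous in $P$.

The first identity is the usual LRE. It is obtained by applying $(p+1)^{-\deg D_P}$ to $D_P(p)y=N_P(p)u$.

For the second, work in minimal coordinates and put $x_j=(p+1)^{-j}x$. Then $x_{j-1}=(A+I)x_j+Bu_j$. Thus $y_j-C(A+I)^{n-j}x_n$ is linear in $u_1,\dots,u_n$. By observability, a pseudoinverse expresses $x_n$, and then $x_0=x$, linearly in $X$.

A *$P$-trajectory* is a solution $X$ of (4), on any interval, for which $x=T_PX$ solves the equations of $P$ with input $u$ and output $y$. Along it, $\dot X$ is a linear function of $(X,v)$.

The system with state $(x,u,z)$ and input $v$ is stabilizable. Take its linear-quadratic regulator with identity weights and substitute $x=T_PX$. This gives a linear law $v=K_PX$, continuous in $P$.

Along $P$-trajectories, the norm of $(x,u,z,\phi_1,\dots,\phi_n)$ is equivalent to $|X|$. By compactness there are $a,\varepsilon>0$ and $c_1\ge1$ such that
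$$
|v-K_PX|\le3\varepsilon|X|\ \text{ on }[t',t]\quad\Longrightarrow\quad|X(t)|\le c_1e^{-a(t-t')}|X(t')|. \tag{6}
$$

### B. A family of control laws

A *ray of $P$ with rate $s$* is a vector
$$
X=\big(w,\ w/(1+s),\ \dots,\ w/(1+s)^n\big),\qquad 0\ne w\in\mathcal G_P(s)\times\mathbb R^N .
$$
It determines $s$ and $w$. For finite $s\ge0$, the curve $e^{st}X$ is a $P$-trajectory with $v=s\,\pi(e^{st}X)$.

**Lemma 1.** There is a continuous map $K(X,P,\lambda)$, $\lambda\in[0,1]$, homogeneous in $X$, with the following properties.

(a) $K(X,P,0)=K_0(X)$ does not depend on $P$.

(b) $K(X,P,1)=K_PX$.

(c) After decreasing $\varepsilon$, we have $|s\,\pi X-K(X,P,\lambda)|\ge4\varepsilon|X|$ on every ray of $P$ with finite rate $s\in\Sigma$.

*Proof.* Identify a point of $\mathcal E_N$ with the pair formed by $P$ and its ray. By (6), the map $k_1=s\,\pi X-K_PX$ does not vanish for finite $s$.

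Choose $\bar s$ so that $\kappa$ and $k_1$ have positive inner product with $\pi X$ for $s\ge\bar s$. Let $k_0$ equal $\kappa$ for $s\le\bar s$ and $s\,\pi X$ for $s\ge\bar s+1$, with linear interpolation in between. Then $k_0$ does not vanish, and it is independent of $P$ for $s\in\Sigma$.

For $s\ge\bar s+1$ put $k_\lambda=(1-\lambda)k_0+\lambda k_1$, which does not vanish either. Over $[0,\bar s+1]$ the sphere bundle $\mathcal E_N$ is a product in the variable $s$. The rectangle $[0,\bar s+1]\times[0,1]$ retracts onto its three sides $\lambda=0$, $\lambda=1$ and $s=\bar s+1$. Composition with this retraction extends $k_\lambda$, without zeros, to all $(s,\lambda)$.

On rays of $P$ with rate in $\Sigma$, prescribe $K=s\,\pi X-k_\lambda$, extended homogeneously. For $s\ge\bar s+1$ this equals $\lambda K_PX$, so it extends continuously to $s=\infty$.

At $\lambda=0$ the prescription defines a single continuous function on the compact set of these unit rays, taken over all plants. Extend that function to the unit sphere by Tietze's theorem, and call the extension $K_0$.

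Now prescribe also (a) and (b). These are compatible continuous data on a closed subset of $\{|X|=1\}\times\mathcal P\times[0,1]$, and a second extension gives $K$. Property (c) follows from compactness and from $|k_\lambda|\to\infty$ as $s\to\infty$. ∎

Choose $\rho>0$ such that $\mathrm{dist}(P,Q)\le2\rho$ implies $|K(X,P,\lambda)-K(X,Q,\lambda)|\le\varepsilon|X|$. Let $P_1,\dots,P_k$ be a $\rho$-net of $\mathcal P$. For weights $\tau\in[0,1]^k$ consider the mixed law
$$
\frac{\sum_j\tau_jK(X,P_j,\max_i\tau_i)}{\sum_j\tau_j}.
$$
By (a) it extends continuously to $\tau=0$. Approximate it within $\varepsilon$ on $\{|X|=1\}\times[0,1]^k$ by a smooth map. Extend that map homogeneously in $X$ and call it $\bar K(X,\tau)$.

We now add the term that produces identifiability. Put
$$
h=\begin{cases}(X/|X|,\ \tau,\ \log|X|)&\text{if }\Sigma=\{0\},\\ (X/|X|,\ \tau)&\text{if }\Sigma=[0,\infty].\end{cases}
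$$
Lemma 2 in the Appendix provides a continuous $\mathbb R^m$-valued function $\Psi$, with $|\Psi|\le1$ and period $2\pi$ in each variable. No nonzero linear combination of its components is Lipschitz along a nonconstant Lipschitz curve. The control law is
$$
v=\bar K(X,\tau)+\varepsilon|X|\,\big(\Psi(h),0\big), \tag{7}
$$
with $v=0$ at $X=0$.

Call $\tau$ *correct for $P$* if $\tau_j=0$ whenever $\mathrm{dist}(P,P_j)>2\rho$. For correct weights,
$$
|v-K(X,P,\max_i\tau_i)|\le3\varepsilon|X|. \tag{8}
$$
Moreover, there is a constant $c_0$ such that every $P$-trajectory under (7) satisfies $|\dot X|\le c_0|X|$. In particular, it vanishes either identically or nowhere.

### C. Contraction or identification

**Proposition 4.** For each $\Lambda>0$ there is $\gamma\in(0,1)$ with the following property. Let $P\in\mathcal P$, and let $X$ be a nonzero $P$-trajectory on $[0,1]$ under (7). Assume that $\tau(t)$ is correct for $P$ and has $\Lambda$-Lipschitz components. Then either
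$$
|X(1)|\le(1-\gamma)|X(0)|, \tag{9}
$$
or
$$
\int_0^1\frac{|R_QX|^2}{|X|}\,dt\ge\gamma|X(1)|\quad\text{for all }Q\in\mathcal P\text{ with }\mathrm{dist}(P,Q)\ge\rho. \tag{10}
$$

*Proof.* Suppose that both alternatives fail along a sequence $\gamma\to0$. The law (7) commutes with multiplication of $X$ by $e^{2\pi}$, so we may assume $1\le|X(0)|\le e^{2\pi}$.

By compactness and the Arzelà–Ascoli theorem, we obtain plants $P\ne Q$ and a nonzero $P$-trajectory under (7). Its weights are correct and Lipschitz, and
$$
|X(1)|\ge|X(0)|,\qquad R_QX\equiv0 .
$$

In the sense of distributions, $D_P(p)y=N_P(p)u$ and $D_Q(p)y=N_Q(p)u$. Hence
$$
(D_QN_P-D_PN_Q)(p)\,u=0 .
$$
This polynomial matrix is nonzero because $P\ne Q$. Take a nonzero row, of degree $b$ and with leading coefficient $\delta^\top\ne0$. Integrating $b$ times expresses $\delta^\top u$ as a polynomial plus iterated integrals of components of $u$. Since $u$ is $C^1$, the function $\delta^\top u$ is $C^2$.

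Thus $\delta^\top\dot u$ is Lipschitz in time. So are $\bar K(X,\tau)$, $1/|X|$ and $h$. By (7), $\delta^\top\Psi(h(t))$ is Lipschitz, and Lemma 2 shows that $h$ is constant.

The direction of $X$ and the weights are therefore constant, and $\dot X$ is $|X|$ times a constant vector. It follows that $X(t)=e^{st}X(0)$. Here $s\ge0$, because $|X(1)|\ge|X(0)|$. If $\Sigma=\{0\}$, then $\log|X|$ is also constant and $s=0$.

In both cases $X(0)$ is a ray of $P$ with finite rate $s\in\Sigma$, and $v=s\,\pi X$. This contradicts (8) and Lemma 1(c). ∎

**Remark 5.** Inequality (10) plays the role of the interval excitation assumed in [1]. It separates the true plant from all distant ones, with a margin that is uniform over plants and signal sizes.

## VI. The Adaptive Controller

We now prove (ii)⇒(iii) in Propositions 1 and 2. Let $\gamma$ be given by Proposition 4 for $\Lambda=2c_0+3$, and put
$$
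\beta=c_0+2,\qquad c_2=c_1e^{c_0+a},\qquad \Gamma=2\beta c_2e^a/\gamma .
$$
Complete (4) and (7) with the adaptive law
$$
\dot\Omega=-a\Omega+\frac{XX^\top}{|X|},\qquad
\dot\zeta_j=-\zeta_j+\min\{\Gamma E_j(\Omega),\,\beta|X|\},\qquad
\tau_j=\min\Big\{1,\frac{\max\{\zeta_j,0\}}{|X|}\Big\}, \tag{11}
$$
where
$$
E_j(\Omega)=\max\Big\{0,\ \min_{\mathrm{dist}(Q,P_j)\ge2\rho}\operatorname{tr}(R_Q\Omega R_Q^\top)\Big\}.
$$
The minimum over an empty set is $+\infty$, and $XX^\top/|X|$ is zero at $X=0$. The number $E_j$ measures the evidence against all plants far from $P_j$.

The controller has state $(u,z,\phi_1,\dots,\phi_n,\Omega,\zeta)$, which ranges over a whole Euclidean space. Its right-hand side is continuous, also at $X=0$, because $|v|$ is bounded by a multiple of $|X|$. It commutes with multiplication of the state and $y$ by $e^{2\pi}$. For $\Sigma=[0,\infty]$ it is homogeneous.

**Proposition 5.** For each $P\in\mathcal P$, the only closed-loop solution that is bounded on $(-\infty,0]$ is zero.

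*Proof.* On such a solution (5) holds, and
$$
\Omega(t)=\int_{-\infty}^te^{-a(t-\sigma)}\frac{XX^\top}{|X|}\,d\sigma .
$$
Likewise, $\zeta_j$ is the convolution of its input over the whole past, so $\zeta_j\ge0$. If $X\equiv0$, every state is zero. Suppose then that $X$ never vanishes.

*The weights are correct.* Since $R_PX=0$, we have $\operatorname{tr}(R_P\Omega R_P^\top)=0$. If $\mathrm{dist}(P,P_j)>2\rho$, it follows that $E_j\equiv0$, and hence $\tau_j\equiv0$.

*The weights are Lipschitz.* The ratio $q_j=\zeta_j/|X|$ satisfies
$$
\dot q_j=\min\{\Gamma E_j/|X|,\ \beta\}-\Big(1+\frac{d}{dt}\log|X|\Big)q_j. \tag{12}
$$
Thus $\tau_j=\min\{1,q_j\}$ is $\Lambda$-Lipschitz. Proposition 4 now applies on every interval $[-i-1,-i]$, $i\ge0$.

If (9) holds on all but finitely many of these intervals, boundedness in the past forces $X$ to vanish. Hence (10) holds on intervals whose right endpoints $t_1$ tend to $-\infty$.

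*One identification is enough.* Fix such a $t_1$, and choose $j$ with $\mathrm{dist}(P,P_j)\le\rho$. Every plant in the definition of $E_j$ is at distance at least $\rho$ from $P$. Therefore
$$
\Gamma E_j(\Omega(t))\ge2\beta c_2\,e^{-a(t-t_1)}|X(t_1)|,\qquad t_1\le t\le0. \tag{13}
$$

Consider an interval starting at $t_1$ on which $\Gamma E_j\ge\beta|X|$. There, (12) gives $\dot q_j\ge1$ whenever $q_j\le1$. Hence $\tau_j=1$ from time $t_1+1$ onward. We use $|\dot X|\le c_0|X|$ before that time, and (8), Lemma 1(b) and (6) after it. On the whole interval this yields
$$
|X(t)|\le c_2e^{-a(t-t_1)}|X(t_1)|. \tag{14}
$$

By (13) and (14), the stronger inequality $\Gamma E_j\ge2\beta|X|$ holds on the same interval. By continuity, the interval extends to $t=0$. Letting $t_1\to-\infty$ in (14) gives $X(0)=0$, a contradiction. ∎

By Lemma 3 in the Appendix, every globally Lipschitz approximation of this controller with sufficiently small relative error satisfies (3). It remains to choose the approximation.

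If $\Sigma=[0,\infty]$, interpolate the homogeneous right-hand side linearly on a fine simplicial fan. This proves Proposition 2.

If $\Sigma=\{0\}$, divide the right-hand side by the norm of its argument. The quotient is a continuous function of the direction and of the logarithm of the norm modulo $2\pi$. It is therefore a function on a compact manifold. Approximate it by a smooth function and multiply by the norm again. The result is smooth, with bounded derivative, away from the origin, so it is globally Lipschitz. This proves Proposition 1. ∎

**Remark 6.** The input $u$ is part of the controller state. By (3) and the small-gain theorem, the signals remain bounded under any well-posed unmodeled dynamics from $(x,u)$ to $d$ with $\mathcal L_\infty$ gain below $\alpha/c$. This margin does not depend on signal sizes or initial states. Since (3) holds from every state, the loop also recovers at the same rate after a jump of the plant within $\mathcal P$.

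## VII. Application to MRAC and the High-Frequency Gain

### A. Scalar plants

**Proposition 6.** Let $\mathcal P$ be a scalar family satisfying A.1, with no pair opposed at $0$. Let $\omega_1,\dots,\omega_l>0$ be distinct known frequencies, with $N_P(\mathrm i\omega_j)\ne0$ for all $P$ and $j$. Then there is a globally Lipschitz, time-invariant controller, driven by $y-y_m$, with the following property. Whenever $y_m$ is the output of a stable reference model fed by sinusoids of these frequencies, all states are bounded and $y-y_m\to0$ exponentially, from every initial state.

*Proof.* Put $q(s)=\prod_j(s^2+\omega_j^2)$. Choose $b>0$ larger than the modulus of every pole in $\mathcal P$, and precede the plant by $(p+b)^{2l}/q(p)$.

The pairs $(qD_P,(s+b)^{2l}N_P)$ are coprime and define a family satisfying A.1. At $s=0$ both entries have been multiplied by fixed positive numbers, so no pair is opposed there. Propositions 3 and 1 give a controller satisfying (3) for the new family.

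The sinusoidal part of $y_m$ is the output of a bounded free motion of the augmented plant. Subtract this motion from the state. The decaying part of $y_m$ then acts as $d_2$, and (3) gives the claim. ∎

The sign of the high-frequency gain and the relative degree may be unknown, and the zeros may be unstable. For instance, no pair is opposed at $0$ if all $D_P(0)$ are nonzero and have the same sign. Constant references can be added, by multiplying $q$ by $s$, if all $N_P(0)$ are nonzero and have the same sign.

### B. Prior knowledge of a gain matrix

**Proposition 7.** Consider $\dot y=Ay+Bu$, with $A$ known and $B$ in a compact set $\mathcal B$ such that every pair $(A,B)$ is controllable.

(a) If $A$ is nonsingular, the statements of Proposition 1 always hold.

(b) Let $A=0$ and $\mathcal B\subset GL_m(\mathbb R)$. The statements hold if and only if, for some $N$, the map $B\mapsto B\oplus I_N$ from $\mathcal B$ to the space of self-maps of $S^{m+N-1}$ is homotopic to a constant. Here a matrix acts on the sphere by multiplication followed by normalization.

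(c) Consider the $r$ copies $\dot y_i=b\,u_i$, $i=1,\dots,r$, with a common unknown gain $b$. If $b$ ranges over the unit complex numbers, the statements hold if and only if $r$ is even. If $b$ ranges over the unit quaternions, they hold if and only if $24$ divides $r$.

*Proof.* (a) The matrix $A_P$ is constant and nonsingular. Take the controller $u=0$, $\dot z=\pm z$, with $z$ scalar. For one choice of sign, $-F_P$ is a constant linear map with positive determinant. Remark 4 applies.

(b) Parameterize $\mathcal G_P(s)$ by $\eta\mapsto(s\eta,B\eta)/(1+s)$. This equals $(\eta,0)$ at $s=\infty$ and $(0,B\eta)$ at $s=0$. Thus $\mathbf C(\{0\})$ asks for one self-map $\kappa_0$ of the sphere such that $\kappa_0\circ(B\oplus I_N)$ is homotopic to the identity, jointly in $B$.

Such a $\kappa_0$ has degree $\pm1$. Composing with its homotopy inverse shows that the family is homotopic to a constant. Conversely, if the family is homotopic to a constant, that self-map has degree $\pm1$. Its homotopy inverse serves as $\kappa_0$.

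(c) For large $N$, the $k$-th homotopy group of the space of degree-one self-maps of the sphere is the stable stem $\pi_k^s$. A family of rotations parameterized by $S^k$ represents its image under the $J$-homomorphism, and direct sums add.

Multiplication by unit complex numbers and by unit quaternions gives the two Hopf classes. They generate $\pi_1^s=\mathbb Z/2$ and $\pi_3^s=\mathbb Z/24$, respectively [17]. The family in (c) represents $r$ times the generator, so (b) gives the result. ∎

**Remark 7.** In (c) all gains have positive determinant. By Proposition 3, every *finite* subfamily can be stabilized, for every $r$. With several inputs, therefore, Definition 2 cannot be replaced by a test on finite subfamilies.

## VIII. Conclusions and Future Research

For compact families of minimal, strictly proper linear plants, time-invariant adaptive stabilization has exactly one obstruction, and it lies at the steady states. When it is absent, stabilization can be made exponential and robust without external excitation. For directionally differentiable controllers, exponential stabilization faces the same obstruction at every nonnegative real growth rate.

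The following questions remain open.

- The constants and the controller order come from compactness arguments. We give no bounds on them and make no claim of practical performance.
- Proposition 6 requires known reference frequencies. Exact tracking of arbitrary references is not treated.
- Noncompact families, discrete-time plants, and families containing pole-zero cancellations lie outside A.1.

## Appendix A. Preliminary Lemmata

**Lemma 2.** For any $D$ and $m$ there is a continuous $\Psi:\mathbb R^D\to\mathbb R^m$, with $|\Psi|\le1$ and period $2\pi$ in each variable, that has the following property. If $h:[0,1]\to\mathbb R^D$ is Lipschitz and $\delta^\top\Psi(h(t))$ is Lipschitz for some $\delta\ne0$, then $h$ is constant.

*Proof.* Let $(i(l),j(l))$, $l\ge2$, take every value in $\{1,\dots,m\}\times\{1,\dots,D\}$ infinitely often. With $\mathbf e_i$ the standard basis vectors, put
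$$
\Psi(h)=\sum_{l\ge2}\frac{\cos\big((l!)^2h_{j(l)}\big)}{l!}\,\mathbf e_{i(l)} .
$$
Fix $i$ with $\delta_i\ne0$ and any $j$. Consider large $l$ with $(i(l),j(l))=(i,j)$, and a time interval of length $\Delta_l=\sqrt l/(l!)^2$.

Along $h$, the terms of index below $l$ have total Lipschitz constant $O((l-1)!)$. These terms, and $\delta^\top\Psi(h)$ itself, therefore vary by $O(l^{-1/2}/l!)$ on the interval. The terms of index above $l$ have total size at most $1/(l\cdot l!)$.

It follows that $\cos((l!)^2h_j)$ varies by $O(l^{-1/2})$ on the interval. By continuity, $(l!)^2h_j$ varies there by less than $2\pi$. Covering $[0,1]$ by such intervals bounds the oscillation of $h_j$ by
$$
(1+1/\Delta_l)\,\frac{2\pi}{(l!)^2}=O(l^{-1/2}).
$$
Letting $l\to\infty$ shows that $h_j$ is constant. ∎

The next lemma is a form of the usual compactness argument for homogeneous systems.

**Lemma 3.** Let $F_P(\xi)$ be jointly continuous, with $P$ in a compact metric space and $F_P(e^{2\pi}\xi)=e^{2\pi}F_P(\xi)$. Assume that no system $\dot\xi=F_P(\xi)$ has a nonzero solution bounded on $(-\infty,0]$. Then there is $\epsilon>0$ with the following property. If the fields $\tilde F_P$ have a common global Lipschitz constant and $|\tilde F_P(\xi)-F_P(\xi)|\le\epsilon|\xi|$, then the systems $\dot\xi=\tilde F_P(\xi)+d$ satisfy (3).

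*Proof.* We claim that, for some $\epsilon,T>0$, every curve with $|\dot\xi-F_P(\xi)|\le\epsilon|\xi|$ satisfies
$$
|\xi(t)|\le\tfrac12\max_{[t-T,t]}|\xi| .
$$
Otherwise, take counterexamples with $\epsilon\to0$ and $T\to\infty$. Shift them to end at $0$, and scale them by powers of $e^{2\pi}$ so that their maxima lie in $[1,e^{2\pi}]$. A subsequence converges locally uniformly to a solution bounded on $(-\infty,0]$ with $|\xi(0)|\ge1/2$. This is excluded by the assumption.

By the claim, the maximum of $|\xi|$ at least halves from one interval of length $T$ to the next. The fields have linear growth, so the flow $\Phi^t_P$ of $\tilde F_P$ satisfies $|\Phi_P^t(\xi)|\le c'e^{-2\alpha t}|\xi|$ for some $c',\alpha>0$.

Put $V_P(\xi)=\sup_{t\ge0}e^{\alpha t}|\Phi^t_P(\xi)|$. Then $|\xi|\le V_P(\xi)\le c'|\xi|$, and the supremum is attained in a fixed bounded interval. Hence the $V_P$ have a common global Lipschitz constant $L$. Along perturbed solutions, $\dot V_P\le-\alpha V_P+L|d|$ almost everywhere, and integration gives (3). ∎

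With a globally Lipschitz controller, the disturbances in (1) perturb the closed-loop field by at most a constant times $|d|$. The lemma therefore covers them.

## Appendix B. List of Acronyms

| Acronym | Meaning |
|---|---|
| GAS | Global asymptotic stability; globally asymptotically stable |
| KP | Key problem |
| LRE | Linear regression equation |
| LTI | Linear time-invariant |
| MRAC | Model reference adaptive control |
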